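\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}^{1,\alpha}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}
\title[Minimax rate for Schr\"odinger potentials]{A short proof of the minimax rate of forward-reverse kernel regression for Schr\"odinger potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

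\begin{abstract}
Belomestny and Schoenmakers approximate Schr\"odinger potentials by iterated kernel regression. They state that, for smoothness $\beta$ in dimension $d$, the error in Hilbert's metric has the optimal order $N^{-\beta/(2\beta+d)}$. We give short, elementary proofs of an upper and a lower bound of order $(\log N/N)^{\beta/(2\beta+d)}$. The lower bound strengthens their optimality theorem, and its proof uses only kernels whose potentials are explicit. The upper bound has a logarithm that theirs lacks, and we show that the statement is false without it.
\end{abstract}

\maketitle

\section{Introduction}

Schr\"odinger \cite{Sch} asked how a cloud of independent particles has most probably moved, given its densities $\rho_0$ and $\rho_T$ at times $0$ and $T$. Let $q(x,z)=q(0,x;T,z)$ be the transition density of one particle in $\R^d$. The answer is determined by two \emph{potentials} $\nu_0,\nu_T$ with
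\begin{equation}\label{system}
\rho_0(x)=\nu_0(x)\int q(x,z)\nu_T(z)\,dz,\qquad
\rho_T(z)=\nu_T(z)\int q(x,z)\nu_0(x)\,dx .
\end{equation}
Belomestny and Schoenmakers \cite{BS} solve \eqref{system} by a Picard iteration in which both integrals are replaced by kernel regressions on $N$ simulated paths. Let $q$ have H\"older smoothness $\beta=1+\alpha\in(1,2]$, and put $\gamma=\beta/(2\beta+d)$. Their main result has two halves. The first \cite[Prop.~6, Cor.~7]{BS} states that the iterates $\wh g_k$ approach $g^\star=\rho_T/\nu_T$ in Hilbert's metric:
\begin{equation}\label{printed}
\E\, d_H(\wh g_k,g^\star)\lesssim(1-\kappa)^{-1}N^{-\gamma}+\kappa^k d_H(g_0,g^\star),
\end{equation}
where $\kappa<1$ is the contraction coefficient of the exact iteration. The second \cite[Thm.~8]{BS} is a minimax lower bound of order $N^{-\gamma}$.

We prove both halves with $(\log N/N)^\gamma$ in place of $N^{-\gamma}$. For the lower bound this is more than was claimed. For the upper bound it is less, and necessarily so: \emph{inequality \eqref{printed} is false}, whatever the bandwidth (Appendix~\ref{app:false}). The logarithm is lost in \cite[Cor.~19]{BS}, where $\E\sup_zK^2((z-X)/\delta)$ is bounded by a multiple of $\delta^d$ although it is of order one. We also make explicit two conditions that cannot simply be omitted: a moment bound on the simulation weights, and non-degeneracy of the class in the lower bound.

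Three observations shorten the proofs.
\begin{itemize}
\item Normalization followed by truncation moves the log-ratio of two functions pointwise towards zero. This replaces Lemmas 13--15 and Corollary 16 of \cite{BS}, together with their case distinctions and their continuity and connectedness requirements.
\item At the correct rate, the uniform regression error follows from one exponential moment over one finite net. No maximal inequality for empirical processes has to be quoted.
\item If $q(x,z)$ is a product $\lambda(x)g(z)$ on the supports, then $g^\star$ is proportional to $g$. The lower bound becomes a density estimation problem, which a variance computation settles. There are no implicitly defined potentials or normalizing factors to estimate.
\end{itemize}

The fixed point formulation is due to Chen, Georgiou and Pavon \cite{CGP}, and the general reverse process to Milstein, Schoenmakers and Spokoiny \cite{MSS}. From \cite{BS} we keep the error recursion, the treatment of the bias and of the regression quotient, and the idea of perturbing $q$ by a bump in the terminal variable. Khas'minskii \cite{Kh} and Stone \cite{St} showed that a logarithm is unavoidable in uniform density and regression estimation, and our test against many bumps is the classical one; see also Tsybakov \cite{Ts}. Gin\'e and Guillou \cite{GG} and Einmahl and Mason \cite{EM} obtained uniform rates for VC-type kernels. Lemma~\ref{lem:reg} is a result of that kind, proved by symmetrization and a single net in the manner of Pollard \cite[Ch.~II]{Po}. More recently, Belomestny, Naumov, Puchkin and Suchkov \cite{BNPS} and Belomestny \cite{Be} have treated the complementary problem, in which $q$ is known and the marginals are sampled. We know of no other proof of the results of \cite{BS}.

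Sections~\ref{sec:fp} and~\ref{sec:alg} recall the fixed point problem and the algorithm. The bounds are stated in Section~\ref{sec:conv} and proved in Section~\ref{sec:proofs}. The appendices are not used in these proofs. Appendix~\ref{app:false} disproves \eqref{printed}, and Appendix~\ref{app:reuse} extends the upper bound to a sample that is reused in every iteration.

\section{The Schr\"odinger system as a fixed point problem}\label{sec:fp}

\begin{assump}\label{ass:model}
The transition density $q$ is continuous and strictly positive. The probability densities $\rho_0,\rho_T$ have compact supports $\sS_0,\sS_T$. There are positive constants such that, for $x\in\sS_0$ and $z\in\sS_T$,
\[
q(x,z)\in[q_{\min},q_{\max}],\quad \rho_0(x),\rho_T(z)\in[\rho_{\min},\rho_{\max}],\quad Q_T(x),Q_0(z)\in[Q_{\min},Q_{\max}],
\]
where $Q_T(x)=\int_{\sS_T}q(x,z)\,dz$ and $Q_0(z)=\int_{\sS_0}q(x,z)\,dx$.
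\end{assump}

For Borel functions bounded away from $0$ and $\infty$, Hilbert's metric is
\[
d_H(f,g)=\sup\log(f/g)-\inf\log(f/g).
\]
It is unchanged by rescaling either function or by taking reciprocals of both. It is not increased by the positive linear operators
\[
\cE_Tf(x)=\int_{\sS_T}q(x,z)\rho_T(z)f(z)\,dz,\qquad
\cE_0f(z)=\int_{\sS_0}q(x,z)\rho_0(x)f(x)\,dx ,
\]
where $x\in\sS_0$ and $z\in\sS_T$. Put $\cC g=\cE_0\bigl(1/\cE_T(1/g)\bigr)$. As in \cite{BS}, the following result supplies the objects $g^\star$ and $\kappa$ that appear in the statements.

\begin{theorem}[\cite{CGP}]\label{thm:cgp}
The map $\cC$ has a unique fixed point $g^\star$ with $\int_{\sS_T}g^\star=1$. Its Lipschitz constant $\kappa$ for $d_H$ satisfies $\kappa\le\tanh^2\bigl(\frac12\log(q_{\max}/q_{\min})\bigr)<1$.
\end{theorem}

We use pointwise suprema, while \cite{BS,CGP} use essential ones. This makes no difference: the two agree for continuous functions, such as those in the range of $\cC$, and for $\log(g_0/g^\star)$ with a suitable version of the starting function $g_0$.

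The potentials are $\nu_T=\rho_T/g^\star$ and $\nu_0=\rho_0/\cE_T(1/g^\star)$. From $g^\star=\int q(x,\cdot)\nu_0(x)\,dx$ and $\int Q_T\nu_0=\int g^\star=1$ we get
\[
a:=q_{\min}/Q_{\max}\le g^\star\le q_{\max}/Q_{\min}=:b .
\]

\section{Iterative regression procedure}\label{sec:alg}

Let $X^x$ be the reference process started at $x$. Let $(Y^z,\cY^z)$ be a reverse process, which means that $\cY_T^z\ge0$ and $\E[h(Y_T^z)\cY_T^z]=\int q(x,z)h(x)\,dx$ for Borel $h\ge0$. Starting points are drawn from densities $\phi_0,\phi_T$ on the closures of bounded open sets $U_0\supset\sS_0$ and $U_T\supset\sS_T$. One notation will serve for both directions:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|cccccccccc}
&\cE&\sS&\sS'&U&\phi&\rho&Q&\pi(x,y)&\eta&W\\\hline
\text{forward}&\cE_T&\sS_0&\sS_T&U_0&\phi_0&\rho_T&Q_T&\phi_0(x)q(x,y)&X_T^\xi&1_{\sS_T}(\eta)\\
\text{reverse}&\cE_0&\sS_T&\sS_0&U_T&\phi_T&\rho_0&Q_0&\phi_T(x)q(y,x)&Y_T^\xi&\cY_T^\xi1_{\sS_0}(\eta)
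\end{array}
\]
A \emph{batch} consists of $N$ independent copies $(\xi_i,\eta_i,W_i)$ of $(\xi,\eta,W)$, where $\xi\sim\phi$. For a kernel $K$, a bandwidth $\delta$ and a function $h$ on $\sS'$, extended by zero, put
\[
\wh r_h(x)=\frac1{N\delta^d}\sum_{i=1}^NK\Bigl(\frac{x-\xi_i}{\delta}\Bigr)W_ih(\eta_i),\qquad
r_h(x)=\int_{\sS'}\pi(x,y)h(y)\,dy .
\]
Then $r_h(x)=\phi(x)\E[Wh(\eta)\mid\xi=x]$, and $\cE f=Q\,r_{\rho f}/r_1$ on $\sS$. The estimator of \cite{BS} is
\[
\cE^Nf=Q\,\wh r_{\rho f}/\wh r_1\quad\text{where }\wh r_1>0,\qquad
\cE^Nf=Q_{\min}\rho_{\min}\inf f\quad\text{elsewhere}.
\]
With independent forward and reverse batches, let $\cC^Ng=\cE_0^N\bigl(1/\cE_T^N(1/g)\bigr)$. The iteration is
\[
\wh g_0=g_0,\qquad \wh g_k=\Pi\,\cC^N\wh g_{k-1},\qquad
\Pi f=\min\Bigl\{b,\max\Bigl\{a,\ f\Big/\!\int_{\sS_T}f\Bigr\}\Bigr\}.
\]
The proof in \cite{BS} applies a regression bound conditionally on the earlier iterates, which presupposes new batches in every iteration. We adopt this convention until Appendix~\ref{app:reuse}.

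\section{Convergence analysis}\label{sec:conv}

Fix $\alpha\in(0,1]$ and $\beta=1+\alpha$. The norm of $\cH$ is the largest of the supremum norms of a function and its first derivatives, and the $\alpha$-H\"older constants of those derivatives. For $N\ge2$ put
\begin{equation}\label{scales}
\delta=\delta_N=(\log N/N)^{1/(2\beta+d)},\qquad \eps=\eps_N=\delta^\beta,\qquad\text{so that}\quad N\delta^d\eps^2=\log N .
\end{equation}

\subsection{Upper bounds}

\begin{assump}\label{ass:reg}\leavevmode
\begin{enumerate}
\item[(i)] $K\ge0$ is continuous and supported in $[-\frac12,\frac12]^d$, with $\int K=1$ and $\int tK(t)\,dt=0$. Its translates form a VC-type class: for some $A,A'$, every probability measure $P$ and every $s\in(0,1)$, they contain an $s\|K\|_\infty$-net for $L^2(P)$ with at most $(A/s)^{A'}$ elements.
\item[(ii)] In both directions, $\phi\ge\phi_{\min}>0$ on $\sS$, and $\|\pi(\cdot,y)\|_{\cH(\overline U)}\le B_q$ for all $y\in\sS'$.
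\item[(iii)] In both directions, $\phi(x)\E[W^p\mid\xi=x]\le B_W$ on $\overline U$, where $p=2+d/\beta$.
\end{enumerate}
\end{assump}

Conditions (i) and (ii) are those of \cite{BS}. Condition (iii) follows from (ii) whenever $W$ is bounded, because $r_1\le B_q|\sS'|$. This covers the forward direction. It also covers the reverse diffusions of \cite[App.~B]{BS} when the diffusion coefficient is bounded along with the derivatives of the coefficients. No moment condition is listed in \cite[Prop.~6]{BS}, but its proof uses a second moment. Some condition is unavoidable: multiplying $\cY_T^z$ by an independent Bernoulli variable divided by its mean gives another reverse process, and discards any desired fraction of the sample.

In the upper bounds, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d$, $\alpha$, $K$, the sets and constants in Assumptions~\ref{ass:model} and~\ref{ass:reg}, and a bound on $\sup g_0/\inf g_0$.

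\begin{proposition}\label{prop:upper}
Under Assumptions~\ref{ass:model} and~\ref{ass:reg}, with the bandwidth \eqref{scales}, we have for all $k\ge1$ and $N\geq2$
\[
\E\, d_H(\wh g_k,g^\star)\le C(1-\kappa)^{-1}\eps_N+\kappa^kd_H(g_0,g^\star).
\]
\end{proposition}

\begin{corollary}\label{cor:upper}
If $\kappa^k\le N^{-\gamma}$, then $\E\, d_H(\wh g_k,g^\star)+\E\|\wh g_k-g^\star\|_\infty\le C\eps_N$.
\end{corollary}

\subsection{Lower bounds}

Let $\sS_0=\sS_T=I=[0,1]^d$, and fix $\rho_0,\rho_T$ as in Assumption~\ref{ass:model}. Let $\mathcal Q_\alpha$ consist of the continuous, strictly positive transition densities on $\R^d\times\R^d$ with
\begin{equation}\label{class}
q_{\min}\le q\le q_{\max}\ \text{ on }I\times I,\qquad \sup_{z\in I}\|q(\cdot,z)\rho_0\|_{\cH(I)}\le B_\alpha .
\end{equation}
We assume that some member satisfies these inequalities strictly. Room to perturb is tacitly assumed in \cite{BS} too, and it is needed: if $q_{\min}=q_{\max}$, for example, then $g^\star=1$ throughout the class.

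\begin{theorem}\label{thm:lower}
There is $c>0$ such that, for all $N\ge2$,
\[
\inf_{\wh g}\sup_{q\in\mathcal Q_\alpha}\E_q\,d_H(\wh g,g^\star)\ge c\,\eps_N ,
\]
where $\wh g$ ranges over all estimators based on $N$ independent pairs with density $\rho_0(x)q(x,z)$. The same holds if $q$ is also required to satisfy $\sup_{x\in I}\|q(x,\cdot)\|_{\cH(I)}\le2$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:upper} and Corollary~\ref{cor:upper}}

Since $d_H(\wh g_k,g^\star)\le2\log(b/a)$, we may assume that $N$ is large. In particular, $\sS+[-\delta,\delta]^d\subset U$.

\begin{lemma}\label{lem:pi}
$\|\log(\Pi f/\Pi g)\|_\infty\le d_H(\Pi f,\Pi g)\le d_H(f,g)$.
\end{lemma}

\begin{proof}
Rescale so that $\int f=\int g=1$. Then $u=\log(f/g)$ takes a value $\le0$ and a value $\ge0$. On the logarithmic scale, truncation is nondecreasing and $1$-Lipschitz, so $u'=\log(\Pi f/\Pi g)$ lies pointwise between $0$ and $u$. Hence $\inf u\le\inf u'\le0\le\sup u'\le\sup u$.
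\end{proof}

\begin{lemma}\label{lem:reg}
For every Borel $h:\sS'\to[0,1]$ we have $\E\sup_{\sS}|\wh r_h-r_h|\le C\eps$.
\end{lemma}

\begin{proof}
We have $\E\wh r_h(x)=\int K(t)r_h(x-\delta t)\,dt$. Expand $\pi(\cdot,y)$ to first order at $x\in\sS$. The linear term integrates to zero, so the bias is at most $C\delta^\beta=C\eps$.

The summands with $\eps W_i>1$ contribute at most $2\|K\|_\infty\delta^{-d}\eps^{p-1}\E W^p\le C\eps$ to $\E\sup_\sS|\wh r_h-\E\wh r_h|$. For the others, take independent uniform signs $\sigma_i$ and put
\[
V_i=\eps W_ih(\eta_i)1_{\{\eps W_i\le1\}}\in[0,1],\qquad
F_i(x)=V_iK\Bigl(\frac{x-\xi_i}\delta\Bigr),\qquad
Z=\sup_{x\in\R^d}\Bigl|\sum_i\sigma_iF_i(x)\Bigr| .
\]
The symmetrization inequality \cite[Lemma~2.3.1]{VW} says that $\E\sup_x|\sum_i(F_i(x)-\E F_i(x))|\le2\E Z$. These summands therefore contribute at most $2\E Z/(N\delta^d\eps)=2\eps\,\E Z/\log N$. By Jensen's inequality it suffices to prove $\E e^Z\le N^C$.

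Fix the batch, and apply Assumption~\ref{ass:reg}(i) with $s=1/N$ to the empirical measure of the points $-\xi_i/\delta$. This gives at most $N^C$ points $x'$ such that every $x$ satisfies $\sum_i|F_i(x)-F_i(x')|\le\|K\|_\infty$ for one of them. Sum over these points and use $\cosh t\le e^{t^2/2}$ to average over the signs:
\[
\E_\sigma e^Z\le N^C\sup_x\exp\Bigl(\frac12\sum_iF_i(x)^2\Bigr)\le N^C\sum_D\prod_i\exp\bigl(CV_i^21_D(\xi_i)\bigr).
\]
Here $D$ runs over the cubes of side $2\delta$ with corners in $\delta\mathbb Z^d$ that meet $\overline U$. There are at most $CN$ of them, and each window $x+[-\frac\delta2,\frac\delta2]^d$ that meets $\overline U$ lies in one. The factors in the product are independent. Since $V_i\le1$ and $W^2\le W+W^p$, each has mean at most
\[
1+C\eps^2\,\E[W^21_D(\xi)]\le1+C\eps^2\delta^d=1+C\log N/N .
\]
Thus $\E e^Z\le N^C$.
\end{proof}

Fix $f$ with $\sup f/\inf f\le C$. By homogeneity we may take $\inf f=1$. Both $m=\cE f/Q$ and $\wh m=\cE^Nf/Q$ then lie in $[c,C]$, since they are weighted averages of $\rho f$ or given by the default value. Moreover $\wh m\,\wh r_1=\wh r_{\rho f}$, even where $\wh r_1=0$. Hence
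\[
r_1(\wh m-m)=(\wh r_{\rho f}-r_{\rho f})-\wh m\,(\wh r_1-r_1).
\]
As $r_1\ge\phi_{\min}Q_{\min}$ on $\sS$, Lemma~\ref{lem:reg} gives
\begin{equation}\label{half}
\E\, d_H(\cE^Nf,\cE f)\le2\,\E\sup_\sS|\log\wh m-\log m|\le C\eps .
\end{equation}
Now fix $g$ with $\sup g/\inf g\le C$. The function $f=1/\cE_T^N(1/g)$ satisfies a bound of the same kind and is independent of the reverse batch. Since $\cE_0$ does not increase $d_H$, two applications of \eqref{half} give
\begin{equation}\label{step}
\E\, d_H(\cC^Ng,\cC g)\le\E\, d_H(\cE_0^Nf,\cE_0f)+\E\, d_H\bigl(\cE_T^N(1/g),\cE_T(1/g)\bigr)\le C\eps .
\end{equation}
Apply \eqref{step} conditionally on $g=\wh g_{k-1}$, which is $g_0$ or has values in $[a,b]$. Since $\Pi g^\star=g^\star=\cC g^\star$, Lemma~\ref{lem:pi} yields
\[
\E\, d_H(\wh g_k,g^\star)\le\E\, d_H(\cC^N\wh g_{k-1},\cC g^\star)\le C\eps+\kappa\,\E\, d_H(\wh g_{k-1},g^\star).
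\]
Iterating this proves the proposition. Lemma~\ref{lem:pi} also gives $\|\wh g_k-g^\star\|_\infty\le b\,d_H(\wh g_k,g^\star)$, and the corollary follows.\qed

\begin{remark}
If $\kappa>0$, then $C$ can be made independent of $g_0$ at the price of a factor $\max\{1,2\kappa^{-1}\log(b/a)\}$ in the last term of Proposition~\ref{prop:upper}. Indeed, $d_H(g_0,g^\star)\le1$ implies $\sup g_0/\inf g_0\le eb/a$, and otherwise we start the recursion at $\wh g_1$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

The minimax risk is nonincreasing in $N$, so we may again take $N$ large. Let $n=\lceil1/\delta\rceil$, and let $j$ range over $\{0,\dots,n-1\}^d$.

\begin{lemma}\label{lem:test}
Let $Z_1,\dots,Z_M$, $M\le2N$, be independent under $\PP$, and let $\PP_j$ have density $L_j=\prod_i(1+v_j(Z_i))$ with respect to $\PP$. Suppose that the $v_j$ have disjoint supports, that $\E v_j(Z_i)=0$, and that $\E v_j(Z_i)^2\le\log N/(16N)$. If $d_H(g_j^\star,1)\ge s$ for all $j$, then every estimator satisfies
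\[
\E\, d_H(\wh g,1)+\max_j\E_j\,d_H(\wh g,g_j^\star)\ge s/4 .
\]
\end{lemma}

\begin{proof}
We have $\E L_jL_l=1$ for $j\ne l$, and $\E L_j^2\le N^{1/8}$. Also $n^d\ge(N/\log N)^{1/5}$. So the average $L$ of the $L_j$ satisfies $\E(L-1)^2\le n^{-d}N^{1/8}\le\frac14$ for large $N$. Let $B=\{d_H(\wh g,1)\ge s/2\}$. Outside $B$ we have $d_H(\wh g,g_j^\star)\ge s/2$ for all $j$. The sum of the risks is therefore at least
\[
\tfrac s2\bigl(\PP(B)+\E[L1_{B^c}]\bigr)\ge\tfrac s2\bigl(1-\E|L-1|\bigr)\ge\tfrac s4 .\qedhere
\]
\end{proof}

Let $\bar q$ satisfy \eqref{class} strictly, and put $\lambda(x)=\int_I\bar q(x,z)\,dz$ for $x\in I$. By averaging, $(x,z)\mapsto\lambda(x)$ also satisfies \eqref{class} strictly. Since $\bar q>0$ everywhere, $\max\lambda<1$. Extend $\lambda$ to $\R^d$ by nearest-point projection onto $I$. Choose a continuous positive probability density $\chi$ equal to $1$ on the cube $(\max\lambda)^{1/d}I$. Then $q_\circ(x,z)=\lambda(x)\chi(\lambda(x)^{1/d}z)$ is a transition density, and it equals $\lambda(x)$ for $z\in I$.

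Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\|\psi\|_{\cH(\R^d)}\le\frac14$, and put
\[
\psi_j(z)=n^{-\beta}\psi(nz-j),\qquad q_j(x,z)=q_\circ(x,z)\bigl(1+\psi_j(z)\bigr).
\]
Since $\int\psi_j=0$ and $\|\psi_j\|_\infty\to0$, the kernels $q_\circ$ and $q_j$ belong to $\mathcal Q_\alpha$ for large $N$. They satisfy the additional smoothness requirement because $\|\psi_j\|_{\cH}\le\frac14$.

On $I\times I$ we have $q_j(x,z)=\lambda(x)(1+\psi_j(z))$, so every $\cC g$ is a multiple of $1+\psi_j$. The fixed point is thus $g_j^\star=1+\psi_j$ for $q_j$, and $1$ for $q_\circ$. Moreover,
\[
d_H(g_j^\star,1)\ge\log(1+n^{-\beta}\max\psi)\ge c\eps .
\]
Under $q_\circ$, the function $v_j(x,z)=\psi_j(z)$ has mean zero and second moment at most $\int\psi_j^2\le n^{-2\beta-d}/16\le\log N/(16N)$. Lemma~\ref{lem:test} completes the proof.\qed

\appendix

\section{Necessity of the logarithm}\label{app:false}

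Theorem~\ref{thm:lower} alone does not contradict \eqref{printed}, because the algorithm also uses reverse paths and the functions $Q_0,Q_T$. The examples below take this into account. They have $k=1$, so it is immaterial whether batches are reused.

\begin{proposition}
Inequality \eqref{printed} fails for $k=1$ in each of the following situations.
\begin{enumerate}
\item[(i)] For any $d$, $\alpha$, $K$ and any bandwidth sequence, on a family of models that share all sets and constants in Assumptions~\ref{ass:model} and~\ref{ass:reg}.
\item[(ii)] For one fixed model with a Brownian reference process in $d=1$, with the bandwidth $N^{-2/(2\beta+1)}$ printed in \cite{BS} or with $N^{-1/(2\beta+1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Keep $\psi$ and $\psi_j$ from above. Let $\sS_0=\sS_T=I$, $\rho_0=1+\psi$ and $\rho_T=1$, and let $\phi_0,\phi_T$ be uniform on $[-1,2]^d$. Take a continuous positive probability density $\chi$ equal to a constant $\chi_0$ on $[-2,2]^d$, and put
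\[
q_\circ(x,z)=\chi(z-x),\qquad v_j(x,z)=\psi(x)\psi_j(z),\qquad q_j=q_\circ(1+v_j).
\]
These kernels integrate to one in each variable, so we may take $Y_T^z\sim q(\cdot,z)$ and $\cY_T^z=1$. They satisfy the assumptions with common constants, and all have $Q_0=Q_T=\chi_0$. With $g_0=1$, the iterate $\wh g_1$ is therefore the same function of the $2N$ simulated pairs in every model.

The fixed point is $1$ for $q_\circ$. For $q_j$ it is $g_j^\star=1+\theta_j\psi_j$, where $\theta_j=\int\psi\nu_0/\int\nu_0$. By \eqref{system}, $\nu_0/\rho_0$ is constant up to a factor $1+O(\eps_N)$. Hence $\theta_j\to\int\psi\rho_0=\int\psi^2>0$ uniformly in $j$, and $d_H(g_j^\star,1)$ is of exact order $\eps_N$. By Lemma~\ref{lem:test} with $M=2N$, the left side of \eqref{printed} is at least $c\eps_N$ in one of the models. Theorem~\ref{thm:cgp}, applied with the actual extrema of the kernel, gives $\kappa=O(\eps_N^2)$. So the right side is $O(N^{-\gamma})=o(\eps_N)$. Since $\kappa\le N^{-\gamma}$ for large $N$, the example also contradicts \cite[Cor.~7]{BS}.

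(ii) Here $\delta$ denotes either of the two stated bandwidths. Take $I$, $\phi_0$, $\phi_T$ as in (i), the Gaussian kernel $q$, and $\cY=1$. On $I$ let $\nu_0(x)$ be proportional to $1+x$, with $\int\nu_0Q_T=1$, and let $\nu_T=1$. Define $\rho_0,\rho_T$ by \eqref{system}, and start from $g_0=g^\star=\rho_T$. As $q(\cdot,z)$ is never constant on $I$, we have $a<g^\star<b$ there. By Lemma~\ref{lem:pi}, truncation is thus inactive whenever $d_H(\wh g_1,g^\star)$ is small enough.

Since $K>0$ on some interval, both batches have $\wh r_1>0$ on $I$ with probability at least $1-C\delta^{-1}e^{-cN\delta}\to1$. In that case $\cE_T^N(1/g^\star)=Q_T$ and $\cC^Ng^\star/g^\star=\wh m/m$, where $\wh m=\wh r_{\nu_0}/\wh r_1$ and $m=r_{\nu_0}/r_1$ refer to the reverse batch.

For fixed $z$ and $h=\nu_0-m(z)$ we have $\wh m(z)-m(z)=\wh r_h(z)/\wh r_1(z)$. The denominator tends to $r_1(z)$ in probability. The sum $\sqrt{N\delta}\,\wh r_h(z)$ has mean $O(\sqrt{N\delta}\,\delta^\beta)=O(1)$ and summands of size $O((N\delta)^{-1/2})$. Its variance tends to $r_{h^2}(z)\int K^2$, which is bounded below uniformly in $z$. At distinct points the windows are eventually disjoint, so the covariances tend to zero.

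Fix $J$ distinct points of $I$, and pass to a subsequence along which the means converge. By Lindeberg's theorem, the values of $\sqrt{N\delta}\log(\wh m/m)$ at these points converge to independent Gaussians $G_1,\dots,G_J$, whose variances are bounded below independently of $J$. Conditioning on $G_1$ gives $\PP(\max_i|G_i-G_1|\le t)\le\vartheta^{J-1}$, where $\vartheta<1$ depends on $t$ but not on $J$ or the subsequence. Letting $J\to\infty$ shows that $\sqrt{N\delta}\,d_H(\wh g_1,g^\star)\to\infty$ in probability. Since $\sqrt{N\delta}\le N^\gamma$, this contradicts \eqref{printed}.
\end{proof}

\section{Reusing the sample}\label{app:reuse}

If the same batches serve in every iteration, the conditioning step fails, both in Section~\ref{sec:proofs} and in \cite{BS}. The bound nevertheless remains true. We show this by a Doeblin-type argument, combined with the usual union bound for expansion of random graphs (see \cite{HLW}).

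\begin{proposition}
Proposition~\ref{prop:upper} and Corollary~\ref{cor:upper} also hold when one forward batch and one independent reverse batch are used throughout.
\end{proposition}

\begin{proof}
Let $N$ be large and $\Phi=\Pi\,\cC^N$. We shall construct an event $\Omega$ with $\PP(\Omega^c)\le C\eps$ on which, for all $f,g:\sS_T\to[a,b]$,
\begin{equation}\label{block}
d_H(\Phi f,\Phi g)\le d_H(f,g),\qquad d_H(\Phi^df,\Phi^dg)\le(1-c)\,d_H(f,g).
\end{equation}
This suffices. The deterministic iterates $g_\ell=(\Pi\,\cC)^\ell g_0$ satisfy $d_H(g_k,g^\star)\le\kappa^kd_H(g_0,g^\star)$, and on $\Omega$
\[
d_H(\wh g_k,g_k)\le\sum_{\ell=1}^kd_H(\Phi^{k-\ell+1}g_{\ell-1},\Phi^{k-\ell}g_\ell)
\le\sum_{\ell=1}^k(1-c)^{\lfloor(k-\ell)/d\rfloor}d_H(\cC^Ng_{\ell-1},\cC g_{\ell-1}).
\]
By \eqref{step} the last sum has mean at most $C\eps$. Off $\Omega$ we use the bound $2\log(b/a)$.

\emph{The event.} Choose a cube $t_0+[-\tau,\tau]^d$ on which $K\ge c$. Partition $\R^d$ into grid cubes of side $\tau\delta$, and call those that meet $\sS$ its \emph{cells}. For a cell $D$ put $D'=D-\delta t_0$. If $x\in D$ and $\xi\in D'$, then $K((x-\xi)/\delta)\ge c$. By Assumption~\ref{ass:reg}(ii), $\pi\ge\phi_{\min}q_{\min}/2$ on $D'\times\sS'$. For $G\subset\sS'$, call $D$ \emph{$G$-poor} if
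\[
\sum_iW_i1_{D'}(\xi_i)1_G(\eta_i)<c_0N\delta^d .
\]
Fix $j$ cells and a set $G$ with $|G|\ge|\sS'|/2$. For a small constant $c_0$, the variable $W1_{\bigcup D'}(\xi)1_G(\eta)$ has mean at least $2c_0j\delta^d$ and second moment at most $Cj\delta^d$. Use Chernoff's bound with $e^{-t}\le1-t+t^2/2$ for $t\ge0$. It shows that all $j$ cells are $G$-poor with probability at most $e^{-cjN\delta^d}=N^{-cj/\eps^2}$.

There are at most $N^{Cj/\eps}$ ways to choose $j$ cells of $\sS$ and at most $j/\eps$ cells of $\sS'$. Summing over $j\ge1$, we find that with probability at least $1-C\eps$ the following holds in both directions:
\begin{quote}
$(\ast)$ If $G$ is $\sS'$ with $l\ge0$ cells removed and $|G|\ge|\sS'|/2$, then at most $\eps l$ cells of $\sS$ are $G$-poor.
\end{quote}
In particular no cell is $\sS'$-poor, so $\wh r_1>0$ on $\sS$. Let $\Omega$ be the event that, in both directions, $(\ast)$ holds and $\wh r_1\le r_1+1$ on $\sS$. Lemma~\ref{lem:reg} and Markov's inequality give $\PP(\Omega^c)\le C\eps$.

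\emph{Proof of \eqref{block}.} Let $\Delta=d_H(f,g)$, so that $s\le\log(f/g)\le s+\Delta$ for some $s$. Call $v=\log(f/g)-s$ and $\Delta-v$ the two \emph{gaps}. We follow them through the algorithm, keeping their sum equal to $\Delta$. Taking reciprocals or normalizing only reflects or shifts the interval $[s,s+\Delta]$, and leaves the pair of gaps unchanged. In the other two operations we keep $s$ fixed. By symmetry it is enough to describe their effect on $v$.

A regression replaces $v$ by $\log(\wh r_{\rho ge^v}/\wh r_{\rho g})$. By Jensen's inequality, on $D\cap\sS$ this is at least
\begin{equation}\label{gap}
\frac{\wh r_{\rho gv}}{\wh r_{\rho g}}\ge\frac c{N\delta^d}\sum_iW_i1_{D'}(\xi_i)v(\eta_i).
\end{equation}
For normalized $f,g$, Jensen's inequality gives $-s=\log\int ge^v\ge\int gv\ge c\int v$. By the proof of Lemma~\ref{lem:pi}, truncation then replaces $v$ by a function that is at least $\min\{v,c\int v\}$. So the gaps stay nonnegative, which is the first part of \eqref{block}.

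No cell is $\sS'$-poor and the gaps add up to $\Delta$. By \eqref{gap}, after the first regression each cell therefore has a gap that is at least $c\Delta$ on all of $D\cap\sS$. One of the two gaps has this property on cells covering at least half of $\sS$ by measure. Follow that gap, and call the remaining cells exceptional. There are at most $C\delta^{-d}$ of them.

By $(\ast)$ and \eqref{gap}, each further regression multiplies the number of exceptional cells by at most $\eps$, and the lower bound outside them by a constant. Their total volume is then at most $C\eps$, so $(\ast)$ continues to apply. Each truncation costs only another constant factor. After the $2d$ regressions in $\Phi^d$, at most $C\delta^{-d}\eps^d=C\delta^{\alpha d}<1$ exceptional cells remain. The gap is then at least $c\Delta$ everywhere, which is the second part of \eqref{block}.
\end{proof}

\begin{remark}
With new batches in every iteration, the algorithm simulates $kN$ paths in each direction. Pooling them into one reused batch replaces $\eps_N$ by $\eps_{kN}$, and $\eps_{kN}\le(2/N)^\gamma$ once $k\ge\log N$. So this variant attains the bound \eqref{printed}, without a logarithm, from the same number of simulated paths.
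\end{remark}

\end{document}
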